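# On Determination of Optimal Sets under Decreasing Absolute Risk Aversion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bawa, Bodurtha, Rao, and Suri [1] test a discrete return distribution by a linear program. A value below 1 proves third-order optimality, and a value of at least $1+\varepsilon$ proves convex third-order dominance. For finitely many alternatives with finitely many outcomes, we obtain the same two-sided guarantee for investors with decreasing absolute risk aversion (DARA). The third-order guarantee is a special case.

For fixed data, our program has $O(\log^4(1/\varepsilon))$ constraints, while theirs has order $1/\varepsilon$. For rational data, it is solved in time polynomial in the input length and $\log(1/\varepsilon)$. We also show that, already with six outcomes, no finite system of polynomial inequalities in the probabilities and auxiliary variables describes DARA dominance exactly.

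---

SCREENING RISKY ALTERNATIVES for a class of investors calls for two kinds of evidence:

(i) to keep an alternative, an investor in the class who prefers it to all the others, and

(ii) to discard it, a mixture of the others that every investor in the class finds at least as good.

This is the logic of Fishburn's [5] convex stochastic dominance. The narrower the class, the more can be discarded. Two classes of utility functions concern us:

- $U_3$: $u'>0$, $u''<0$, $u'''>0$;
- $U_D$: $u'>0$, $u''<0$, $(-u''/u')'\le 0$.

Bawa, Bodurtha, Rao, and Suri [1], hereafter BBRS, list DARA among their behavioral assumptions, but their procedure treats the larger class $U_3$. They compare semivariances on a grid along which the tested semivariance grows by factors of $1+\varepsilon$. Their main theorem says that a linear programming value of at least $1+\varepsilon$ implies dominance. Post and Kopa [9] refine this superconvex condition, and Fang and Post [4] give exact finite systems for optimality up to the fourth degree.

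The DARA class has been harder to treat, because comparisons of lower partial moments do not characterize it. Vickson [10, 11] gives necessary and sufficient conditions for a pair of distributions and evaluates them by dynamic programming. Kallio and Dehghan Hardoroudi [7] approach DARA efficiency by nonlinear optimization. The work closest to ours is that of Post, Fang, and Kopa [8], who obtain linear tests of convex DARA dominance from a local linear approximation to the exponential function. We know of no earlier DARA test with the two-sided guarantee of BBRS at a prescribed tolerance, or with running time shown to be polynomial in $\log(1/\varepsilon)$.

In this paper we construct such a test for discrete distributions. Scale the outcomes to the unit interval. Let $h$ be their number, $\gamma$ the smallest gap between them, and $p$ the probability of the tested alternative's worst outcome. Our linear program has $O((h+L^2)L^2)$ constraints, where $L=\log_2(2/(\varepsilon p\gamma))$. No bound on risk aversion is assumed. As in BBRS, the condition on means is imposed without tolerance.

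One coefficient switches the program between $U_D$ and $U_3$. For $U_3$ alone, logarithmic size can already be obtained from the polyhedral approximations of Ben-Tal and Nemirovski [2], since semivariance is quadratic between outcomes. The new case is $U_D$, where the constraints are transcendental and risk aversion may drop at any point between two outcomes.

Section I develops the procedure and proves the main theorem. Section II gives an example in which the DARA optimal set is smaller than both the third-order optimal set and the DARA admissible set. Section III shows that no exact algebraic formulation exists. Section IV concludes.

## I. Procedures for Identifying DARA Optimal Sets

### A. Notation and Preliminaries

Let $x_0,x_1,\dots,x_n$ be random returns with finitely many outcomes, distribution functions $F_i$, and means $\mu_i$. The alternative under test is $x_0$. We set $\theta=0$ for the class $U_3$ and $\theta=1$ for $U_D$.

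Call $x_0$ *optimal* if some $u$ in the class has $Eu(x_0)>Eu(x_i)$ for all $i\ge1$. Call it *dominated* if there are weights $\lambda_i\ge0$, summing to one, such that $\sum_i\lambda_iEu(x_i)\ge Eu(x_0)$ for every $u$ in the class. Sums over $i$ run from 1 to $n$.

DARA means that $u'$ is log-convex, and sums of log-convex functions are log-convex. For either class, therefore, the vectors $(Eu(x_0)-Eu(x_i))_i$ form a convex set. This set either meets the open positive orthant or can be separated from it. Hence $x_0$ is optimal if and only if it is not dominated (compare Fishburn [5]).

An alternative with an outcome below all outcomes of $x_0$ has zero weight in any dominating mixture, as $u=-e^{-kx}$ shows for large $k$. We delete such alternatives. Leaving aside trivial cases, at least one competitor and two outcomes remain. After an affine change of units, the outcomes are $0=d_1<\dots<d_h=1$. Put

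$$p=F_0(0)>0,\qquad \gamma=\min_j\,(d_{j+1}-d_j).$$

We work with marginal utility $m=u'$, for which $Eu(x_i)=u(1)-\int_0^1mF_i\,dx$. Define

$$M_0=\{m \mid m \text{ is continuous, nonnegative, nonincreasing and convex on }[0,1]\},$$

$$M_1=\{m\in M_0\mid m>0,\ \ln m\text{ is convex}\}.$$

The marginal utilities of class $\theta$ form a uniformly dense subset of $M_\theta$. To see this, interpolate $m$ (or $\ln m$ when $\theta=1$) piecewise linearly, extend linearly to the left and as a constant to the right, and smooth by convolution. Then add a small multiple of $e^{-x}$ to the resulting marginal utility. Dominance may thus be checked on $M_\theta$.

### B. Convex Dominance as a Semi-Infinite Program

For $i=0,\dots,n$, let

$$c_i(m)=\int_0^1\big(m(x)-m(1)\big)F_i(x)\,dx+\theta\,m(1)(\mu_0-\mu_i).$$

Consider the program

$$Z=\operatorname{Max}\ \sum_i\lambda_i\tag{PI.1}$$

subject to

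$$\sum_i\lambda_ic_i(m)\le c_0(m)\quad\text{for all }m\in M_\theta,\tag{1}$$

$$\sum_i\lambda_i(\mu_0-\mu_i)\le0,\qquad \sum_i\lambda_i\le2,\qquad\lambda\ge0.\tag{2}$$

The bound of 2 only makes the feasible set compact. Since $c_0\ge0$, a feasible vector remains feasible when scaled down.

For weights summing to one,

$$Eu(x_0)-\sum_i\lambda_iEu(x_i)=\sum_i\lambda_ic_i(m)-c_0(m)+(1-\theta)m(1)\sum_i\lambda_i(\mu_0-\mu_i).$$

Feasible weights of unit sum therefore give a dominating mixture. Conversely, a dominating mixture satisfies (2), by the choice $m\equiv1$. It satisfies (1) directly if $\theta=1$, and by using $m-m(1)$ in place of $m$ if $\theta=0$. Hence *$x_0$ is dominated if and only if $Z\ge1$.*

The closed cone $M_0$ is generated by the constant 1 and the functions $(t-x)_+$. For $\theta=0$, the latter give $c_i=\frac12E(t-x_i)_+^2$. In that case (PI.1) is, apart from the bound of 2, the semi-infinite program that BBRS discretize.

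### C. Reduction to a Finite Linear Program

We describe $M_1$ exactly by finitely many variables, show that bounded risk aversion suffices up to a small error, and then replace the description by linear constraints.

***C.1. An Exact Description.*** Take a grid $0=t_0<\dots<t_q=1$ containing all outcomes. Cell $j$ is $[t_{j-1},t_j]$, and its length is $\ell_j$. A *profile* is a vector

$$y=(\sigma;\ m_0,\dots,m_q;\ s_0,\dots,s_q;\ A_1,\dots,A_q),\qquad \sigma\ge0,\quad m_j>0,\quad s_j\ge0.$$

If $m\in M_1$ has finite slope at 0, the profile of $(\sigma,m)$ has $m_j=m(t_j)$, $s_j=-m'(t_j+)$ for $j<q$, $s_q=0$, and $A_j$ equal to the average of $m$ on cell $j$. The number $\sigma$ represents an extra loss of utility at the worst outcome. Define the linear functions

$$c_i(y)=\sigma F_i(0)+\sum_{j=1}^q\ell_jF_i(t_{j-1})(A_j-m_q)+\theta m_q(\mu_0-\mu_i).$$

For the profile of $(\sigma,m)$, we have $c_i(y)=\sigma F_i(0)+c_i(m)$.

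Given a profile and a cell $j$, let $x\in[0,1]$ denote relative position in the cell. Put

$$\alpha=\frac{\ell_js_{j-1}}{m_{j-1}},\qquad \beta=\frac{\ell_js_j}{m_j},\qquad f(x)=m_{j-1}e^{-\alpha x},\qquad g(x)=m_je^{\beta(1-x)},$$

$$\Phi_j(\tau)=\int_0^\tau f\,dx+\int_\tau^1g\,dx,\qquad \Psi_j=\int_0^1m_{j-1}^{1-x}\,m_j^{x}\,dx.$$

The use of exponential pieces for DARA goes back to Vickson [10, 11] and also underlies [8]. We need it in the following form.

**LEMMA 1.** *The profile of any pair $(\sigma,m)$ satisfies*

$$\Phi_j(\tau)\le A_j\le\Psi_j\quad\text{for all }j\text{ and all }\tau\in[0,1].\tag{3}$$

*Conversely, if a profile satisfies (3), then some $m\in M_1$ has values $m_j$ and cell averages $A_j$.*

*Proof:* The first claim holds because $\ln m$ lies above its supporting lines and below its chords.

For the converse, fix a cell and put $\rho=\ln(m_{j-1}/m_j)$. The integrand of $\Psi_j$ is $m_{j-1}e^{-\rho x}=m_je^{\rho(1-x)}$. Taking $\tau=0$ and $\tau=1$ in (3) gives

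$$0\le\beta\le\rho\le\alpha.\tag{4}$$

Thus $f(0)\ge g(0)$ and $f(1)\le g(1)$. As $\ln(f/g)$ is affine, there is $\tau^*\in[0,1]$ with $f(\tau^*)=g(\tau^*)$ and $\Phi_j(\tau^*)=\int_0^1\max(f,g)\,dx$.

Both $\max(f,g)$ and $m_{j-1}e^{-\rho x}$ are log-convex and nonincreasing. Both have end values $m_{j-1},m_j$ and lie above $f$ and $g$. By (3), some convex combination of them has integral $A_j$. Use this combination as $m$ on cell $j$.

At an interior grid point $t_j$, the left derivative of $\ln m$ is at most $-s_j/m_j$, and the right derivative is at least $-s_j/m_j$. Hence $m\in M_1$. ∎

Small violations of (3) can be repaired. Let $y^\circ$ be the profile of $(0,m^\circ)$, where $m^\circ(x)=\exp((1-x)^2/2)$.

**LEMMA 2.** *Suppose all $\ell_j\ge\ell_*$, and a profile $y$ satisfies $\Phi_j(\tau)-\Delta\le A_j\le\Psi_j+\Delta$ for all $j,\tau$, where $\Delta>0$. Then $y+\zeta y^\circ$ satisfies (3) whenever $\zeta\ge48\Delta/\ell_*^2$.*

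*Proof:* At relative position $x$ in cell $j$, the function $\ln m^\circ$ exceeds its two end tangents by $\ell_j^2x^2/2$ and $\ell_j^2(1-x)^2/2$. It lies below its chord by $\ell_j^2x(1-x)/2$. Now $m^\circ\ge1$, and for $0\le v\le1$ we have $1-e^{-v}\ge v/2$ and $e^v-1\ge v$. Therefore

$$A_j^\circ-\Phi_j^\circ(\tau)\ge\frac{\ell_j^2\,(\tau^3+(1-\tau)^3)}{12}\ge\frac{\ell_j^2}{48},\qquad \Psi_j^\circ-A_j^\circ\ge\frac{\ell_j^2}{12}.$$

For each real $v$, the function $(m,s)\mapsto me^{vs/m}$ is convex and homogeneous of degree one. Hence $\Phi_j(\tau)$ is subadditive in the profile. Weighted geometric means are concave and homogeneous, so $\Psi_j$ is superadditive. Adding the inequalities for $y$ and $\zeta y^\circ$ gives (3). ∎

***C.2. Bounding Risk Aversion.*** Fix $0<\varepsilon\le1$ and set

$$\eta=\frac\varepsilon6,\qquad\delta=\frac\gamma2,\qquad S=\frac2{p\delta^2},\qquad\Gamma=\frac{(S+2\eta)^2}{2\eta},$$

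$$K=\Big\lceil3\log_2\frac{2}{p\delta\eta}\Big\rceil,\qquad H=3^K(\Gamma+S+1).$$

Every $F_i$ is constant on $[0,\delta]$.

**LEMMA 3.** *Let $m\in M_\theta$ have $c_0(m)=1$. There are $\sigma\ge0$ and $\tilde m\in M_1$ with*

$$\eta\le\tilde m\le H,\qquad-\frac{\tilde m'(x+)}{\tilde m(x)}\le\frac K{\max(x,\delta)}\quad(0\le x<1),\tag{5}$$

*whose profile $y$ satisfies, for every $\lambda$ obeying (2),*

$$c_0(y)\le1+\eta,\qquad\sum_i\lambda_ic_i(m)\le\sum_i\lambda_i\big(c_i(y)+\eta\big).\tag{6}$$

*Proof:* Put $v=m-m(1)$. Since $F_0\ge p$, we have $\int_0^1v\,dx\le1/p$.

*Case 1: $\theta=0$ or $m(1)\ge\Gamma$.* Let $s=-v'(\delta+)$. Then $v(x)\ge s(\delta-x)$ on $[0,\delta]$, so $s\le S$. Obtain $\tilde v$ by replacing $v$ on $[0,\delta]$ with its right tangent at $\delta$. Set

$$\sigma=\int_0^\delta(v-\tilde v)\,dx\ge0,\qquad\tilde m=\Gamma+\tilde v+\eta(1-x)^2.$$

We have $\Gamma\le\tilde m\le\Gamma+S+\eta$ and $|\tilde m'|\le S+2\eta$. Also, $\tilde m''\ge2\eta$ as a measure. Hence

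$$(\ln\tilde m)''\ge\frac{2\eta\Gamma-(S+2\eta)^2}{\tilde m^2}=0.$$

Risk aversion is at most $(S+2\eta)/\Gamma<1$, so (5) holds. Finally,

$$c_i(y)-c_i(m)=\eta\int_0^1(1-x)^2F_i\,dx+\theta\big(\Gamma-m(1)\big)(\mu_0-\mu_i).$$

Since $\theta(\Gamma-m(1))\le0$, this identity and (2) give (6). (Adding a large linear term to utility is also the idea behind the equivalence of DARA and third-order dominance for equal means; see [6].)

*Case 2: $\theta=1$ and $m(1)<\Gamma$.* Let $\hat m=m+\eta\in M_1$. Fix $x\in[\delta,1)$ and put $r=-m'(x+)/m(x)$. The risk aversion of $\hat m$ at $x$ is $\hat r=rm(x)/(m(x)+\eta)$.

We claim that $x\hat r\le K$. This is clear if $rx\le K$, so suppose $rx>K$. Log-convexity gives $v(t)\ge m(x)(e^{r(x-t)}-1)$ for $t\le x$. Integrating,

$$\frac1p\ \ge\ m(x)\,\frac{e^{rx}-1-rx}{r}\ \ge\ \frac12\,m(x)\,r\,x^2e^{rx/3}.$$

The last step compares power series, using $2\cdot3^k\ge(k+1)(k+2)$. It follows that

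$$x\hat r\le\frac{x\,r\,m(x)}\eta\le\frac{2e^{-K/3}}{p\delta\eta}\le1\le K.$$

Obtain $\tilde m$ by replacing $\ln\hat m$ on $[0,\delta]$ with its right tangent at $\delta$. Put $\sigma=\int_0^\delta(\hat m-\tilde m)\,dx\ge0$. Then

$$\tilde m(0)\le e^K\hat m(\delta)\le e^K\Big(\Gamma+\frac1{p\delta}+\eta\Big)\le H,$$

so (5) holds. Moreover $c_i(y)=c_i(m)+\eta(\mu_0-\mu_i)$, which gives (6). ∎

We now fix the grid. Start with the outcomes, and keep bisecting any cell $[t,t+\ell]$ for which $\ell>\max(t,\delta)/(4K)$. Every final cell has length at least

$$\ell_*=\delta/(8K).$$

On a cell of length $\ell$ produced by bisection, $\max(x,\delta)<(8K+2)\ell$. Such a cell contributes more than $1/(8K+2)$ to the integral $\int_0^1dx/\max(x,\delta)=1+\ln(1/\delta)$. Therefore

$$q\le h+(8K+2)\big(1+\ln(1/\delta)\big).\tag{7}$$

On this grid, (5) implies $\alpha\le1/4$ in every cell.

***C.3. Linear Constraints.*** Let $N\ge3$ be the least integer such that $\omega=H2^{-N}$ satisfies

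$$192\,\omega\le\eta\,\ell_*^2.\tag{8}$$

Imposing (3) separately at each point of a fine grid of values of $\tau$ would take too many constraints. We reduce it instead to $O(N)$ conditions on quadratics.

Let $Q_N$ be the set of polynomials of degree at most two that are nonnegative at all multiples of $2^{-N}$ in $[0,1]$. The next lemma is a dual form of Lemma 1 of Bogomolov, Fiorini, Maksimenko, and Pashkovich [3], and rests on the folding idea of [2]. We include its short proof.

**LEMMA 4.** *Membership in $Q_N$ can be expressed by $2N+2$ linear inequalities with $N$ auxiliary variables.*

*Proof:* Let $(a,b,c)$ denote $a(1-\xi)+b\xi-c\xi(1-\xi)$. Then $Q_0$ is given by $a,b\ge0$. The value at $1/2$ is $b'=(a+b)/2-c/4$. Rescale each half of $[0,1]$, running from its outer end to the midpoint. The two restrictions become $(a,b',c/4)$ and $(b,b',c/4)$.

Values on $[0,1]$ are nondecreasing in the first entry. Hence $(a,b,c)\in Q_N$ if and only if some $a'$ satisfies $a'\le a$, $a'\le b$, and $(a',b',c/4)\in Q_{N-1}$. ∎

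For a power series $P=\sum_kb_kx^k$, write $\|P\|=\sum_k|b_k|$. This norm is submultiplicative and bounds $|P|$ on $[0,1]$. Call $P$ *flat* if $b_0\ge\sum_{k\ge1}|b_k|$, or equivalently $\|P\|\le2P(0)$. Three facts follow from the definition:

(i) flat series form a convex cone that is closed under truncation;

(ii) if $b$ is a constant and $\|V\|\le b$, then $b+V$ is flat;

(iii) a flat polynomial of degree at most $d$, where $d\ge1$, is a nonnegative combination of the polynomials $1\pm x^k$, $1\le k\le d$.

**LEMMA 5.** *If $P$ is a polynomial with $P''$ flat, and $\xi\in[0,1]$, then*

$$P(x)=P(\xi)+P'(\xi)(x-\xi)+(x-\xi)^2W(x)$$

*for a flat polynomial $W$.*

*Proof:* Taylor's formula gives $W(x)=\int_0^1(1-v)P''((1-v)\xi+vx)\,dv$. Write $P''=b_0+V$, with $V(0)=0$ and $\|V\|\le b_0$. The polynomial $(1-v)\xi+vx$ has norm at most one, so substituting it into $V$ does not increase the norm. Each integrand is flat by (ii), and hence so is $W$. ∎

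For a vector $z=(z_0,\dots,z_N)$, write $z[\sum_kb_kr^k]=\sum_kb_kz_k$. Call $z$ *moment-like* if $0\le z_1\le z_0$ and all the quadratics

$$\xi\mapsto z\big[(1\pm r^k)(r-\xi)^2\big],\qquad1\le k\le N-2,$$

belong to $Q_N$. The vector $z_k=z_0r_0^k$ is moment-like whenever $z_0\ge0$ and $r_0\in[0,1]$. Moment-like vectors obey an approximate Jensen inequality.

**LEMMA 6.** *Fix $x\in[0,1]$. Let $J(r)$ be $e^{-rx/4}$, $e^{rx/4}$, or $-(1-r/4)^x$, and let $J_N$ be its Taylor polynomial of degree $N$ at $r=0$. If $z$ is moment-like and $z_0>0$, then*

$$z[J_N]\ge z_0J(z_1/z_0)-z_04^{-N}.$$

*Proof:* The coefficient of $r^k$ in $J$ is at most $4^{-k}$ in absolute value. Thus $|J-J_N|\le4^{-N}/3$ on $[0,1]$.

For the exponentials, $\|J''\|\le e^{1/4}J''(0)$. In the third case, $J''=x(1-x)(1-r/4)^{x-2}/16$ has nonnegative coefficients, so $\|J''\|=J''(1)\le\frac{16}9J''(0)$. In all cases $J''(0)\le1/16$. Hence $J_N''$ is flat and is at most $1/8$ on $[0,1]$.

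Put $r_0=z_1/z_0$, and let $\xi$ be a multiple of $2^{-N}$ nearest to $r_0$. By Lemma 5, fact (iii), and the definition of a moment-like vector,

$$z[J_N]\ge z_0\big(J_N(\xi)+J_N'(\xi)(r_0-\xi)\big)\ge z_0\big(J_N(r_0)-4^{-N}/64\big).$$

Combining this with the bound on $|J-J_N|$ proves the claim. ∎

For each cell $j$, introduce three moment-like vectors $z^{(1)},z^{(2)},z^{(3)}$. Require their first two entries to be, respectively,

$$(m_{j-1},\,4\ell_js_{j-1}),\qquad(m_j,\,4\ell_js_j),\qquad\big(m_{j-1},\,4(m_{j-1}-m_j)\big).\tag{9}$$

Define

$$\tilde f(x)=\sum_{k=0}^Nz_k^{(1)}\frac{(-x)^k}{4^kk!},\qquad\tilde g(x)=\sum_{k=0}^Nz_k^{(2)}\frac{(1-x)^k}{4^kk!},$$

$$\tilde\Phi_j(\tau)=\int_0^\tau\tilde f\,dx+\int_\tau^1\tilde g\,dx,\qquad\tilde\Psi_j=\sum_{k=0}^Nz_k^{(3)}\Big(-\frac14\Big)^k\int_0^1\binom xk\,dx.$$

Introduce also quadratics $R_{jk}^+,R_{jk}^-\in Q_N$, and impose

$$A_j\le\tilde\Psi_j,\tag{10}$$

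$$A_j+2\omega-\tilde\Phi_j(\tau)=\sum_{k=1}^{N+1}\Big[(1+\tau^k)R_{jk}^+(\tau)+(1-\tau^k)R_{jk}^-(\tau)\Big].\tag{11}$$

Equation (11) means equality of the coefficients of each power of $\tau$. Finally, impose

$$\sigma\ge0,\qquad\eta\le m_j\le H\quad(0\le j\le q),\qquad c_0(y)\le1+\eta.\tag{12}$$

Each cell uses $O(N)$ copies of $Q_N$. By Lemma 4, the whole system is linear, with $O(qN^2)$ variables and constraints. Let $\mathcal P$ be the set of vectors $y$ that extend to a solution. Each is a profile, since (9) forces $s_j\ge0$.

**LEMMA 7.** *(a) Every profile produced by Lemma 3 belongs to $\mathcal P$. (b) If $y\in\mathcal P$, then $y+\eta y^\circ$ satisfies (3).*

*Proof:* (a) Conditions (12) follow from (5) and (6). Fix a cell. By Lemma 1 and the choice of grid, (3) and (4) hold with $\alpha\le1/4$. Also, $1-m_j/m_{j-1}=1-e^{-\rho}\in[0,1/4]$. Each pair in (9) thus has $z_1/z_0\in[0,1]$, and we complete it by $z_k=z_0(z_1/z_0)^k$.

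With this choice, $\tilde f,\tilde g,\tilde\Psi_j$ are partial sums of the series for $f,g,\Psi_j$. The terms omitted from $\Psi_j$ are nonpositive, so (10) holds.

To prove (11), let $D=A_j-\Phi_j$, which is nonnegative on $[0,1]$. With $\tau^*$ as in the proof of Lemma 1,

$$D''(\tau)=\alpha f(\tau)-\beta g(\tau)=f(\tau^*)\int_\beta^\alpha e^{r\tau^*}(1+r\tau^*-r\tau)\,e^{-r\tau}\,dr.$$

As a series in $\tau$, the integrand has norm at most $(1+r)e^r$ times its constant term. This factor is less than 2 because $r\le1/4$. Hence $D''$ is flat.

The polynomial $\tilde D=A_j-\tilde\Phi_j$ has degree at most $N+1$, and

$$\|D-\tilde D\|\le H\sum_{k>N}\frac{1+2^{k+1}}{4^k(k+1)!}\le\omega.$$

Let $T$ be the Taylor polynomial of $D$ of degree $N+1$ at 0. Then $\|D-T\|\le\omega$ and $\|\tilde D-T\|\le\omega$. Split the left side of (11) as

$$\tilde D+2\omega=(\tilde D-T+\omega)+(T+\omega).$$

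The first summand is flat by (ii), so it has the form required in (11) by (iii).

The second summand is nonnegative on $[0,1]$ and has a flat second derivative. Apply Lemma 5 at a point $\xi$ where it attains its minimum on $[0,1]$. The affine part of that expansion is nonnegative on $[0,1]$ and so belongs to $Q_N$. It has the required form because $1=\frac12(1+\tau)+\frac12(1-\tau)$. The remainder $(\tau-\xi)^2W(\tau)$ has the required form by (iii). Since $Q_N$ is a convex cone, (11) follows.

(b) Lemma 6 gives $\tilde f\ge f-\omega$ and $\tilde g\ge g-\omega$ on $[0,1]$, as well as $\tilde\Psi_j\le\Psi_j+\omega$. By (10), $A_j\le\Psi_j+\omega$.

At multiples of $2^{-N}$ in $[0,1]$, the right side of (11) is nonnegative, so $\Phi_j(\tau)\le A_j+3\omega$ there. Conditions (9) force $\alpha,\beta\in[0,1/4]$, whence $|\Phi_j'|=|f-g|\le2H$. Therefore $\Phi_j(\tau)\le A_j+4\omega$ throughout $[0,1]$. Now apply Lemma 2 with $\Delta=4\omega$, using (8). ∎

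***C.4. The Superconvex Procedure.*** Write the system of Section I.C.3 as $CY\le b$, where $Y$ consists of $y$ and all auxiliary variables. Let $\mathbf c_i$ be the coefficient vector of $c_i(y)$ as a function of $Y$. Our test is the linear program

$$Z^*=\operatorname{Max}\ \sum_i\lambda_i\tag{PI.2}$$

subject to (2) and

$$C^{\mathsf T}\pi=\sum_i\lambda_i\mathbf c_i,\qquad b^{\mathsf T}\pi\le1+2\eta+\eta\sum_i\lambda_i,\qquad\pi\ge0.\tag{13}$$

In the terminology of BBRS, we assign $x_0$ to the superoptimal set if $Z^*<1$, to the superdominated set if $Z^*\ge1+\varepsilon$, and to the mixed set otherwise.

**THEOREM 1.** *Let $x_0,\dots,x_n$ have finitely many outcomes, normalized as in Section I.A. Let $0<\varepsilon\le1$ and $L=\log_2(2/(\varepsilon p\gamma))$. For either $U_D$ ($\theta=1$) or $U_3$ ($\theta=0$),*

$$Z\le Z^*\le(1+\varepsilon)Z.$$

*Moreover:*

*(i) If $Z^*<1$, then $x_0$ is optimal.*

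*(ii) If $Z^*\ge1+\varepsilon$ and $\lambda^*$ solves (PI.2), then the mixture with weights $\lambda^*/Z^*$ dominates $x_0$.*

*(iii) Apart from the $n$ weights and their sign restrictions, (PI.2) has $O((h+L^2)L^2)$ variables and constraints, with an absolute implied constant. If the data and $\varepsilon$ are rational, it can be constructed and solved in time polynomial in their binary length.*

*Proof:* Lemmas 3 and 7(a), applied to a multiple of $e^{-x}$, show that $\mathcal P$ is nonempty. By linear programming duality, (13) has a solution $\pi$ if and only if

$$\sum_i\lambda_i\big(c_i(y)-\eta\big)\le1+2\eta\quad\text{for all }y\in\mathcal P.\tag{14}$$

Suppose first that $\lambda$ is feasible for (PI.1), and take $y\in\mathcal P$. By Lemmas 7(b) and 1, some $m\in M_1$ has the values and cell averages of $y+\eta y^\circ$. The functions $m+\sigma ke^{-kx}$ belong to $M_1\subseteq M_\theta$. As $k\to\infty$, their values of $c_i$ tend to $c_i(y)+\eta c_i(m^\circ)$. Passing to the limit in (1) gives

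$$\sum_i\lambda_i\big(c_i(y)+\eta c_i(m^\circ)\big)\le c_0(y)+\eta c_0(m^\circ).$$

Since $c_i(m^\circ)\ge-1$, $c_0(m^\circ)\le1$, and $c_0(y)\le1+\eta$, we obtain (14). Hence $Z\le Z^*$.

Suppose next that $\lambda$ is feasible for (PI.2), and take $m\in M_\theta$. If $c_0(m)=0$, then $m$ is constant, and (2) gives $\sum_i\lambda_ic_i(m)\le0$. Otherwise, scale $m$ so that $c_0(m)=1$, and let $y$ be the profile from Lemma 3. It lies in $\mathcal P$ by Lemma 7(a). By (6), (14), and (2),

$$\sum_i\lambda_ic_i(m)\le1+2\eta+2\eta\sum_i\lambda_i\le1+6\eta=1+\varepsilon.$$

Thus $\lambda/(1+\varepsilon)$ is feasible for (PI.1), and $Z^*\le(1+\varepsilon)Z$.

If $Z^*<1$, then $Z<1$, which proves (i). If $Z^*\ge1+\varepsilon$, then $\lambda^*/Z^*$ is obtained by scaling down $\lambda^*/(1+\varepsilon)$. It is therefore feasible for (PI.1) and has unit sum, which proves (ii).

The quantities $K$, $\log H$, $\log(1/\ell_*)$, and $N$ are all $O(L)$. By (7), $q=O(h+L^2)$, so the size $O(qN^2)$ is as stated. For rational input, every coefficient is a rational number computable in polynomial time. Since linear programs are solvable in polynomial time, (iii) follows. ∎

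An alternative can therefore fall in the mixed set only if $1/(1+\varepsilon)\le Z<1+\varepsilon$.

## II. An Example with Discrete Distributions

Consider three alternatives with outcomes $0,1,2,3$. We keep these units, since rescaling does not change $Z$. All entries in the table are in twentieths.

| | Pr(0) | Pr(1) | Pr(2) | Pr(3) | Mean | $E(2.5-x_i)_+^2$ |
|---|---|---|---|---|---|---|
| $x_0$ | 3 | 2 | 10 | 5 | 37 | 25.75 |
| $x_1$ | 0 | 12 | 0 | 8 | 36 | 27 |
| $x_2$ | 4 | 0 | 6 | 10 | 42 | 26.5 |

The last column shows that $x_0$ is third-order optimal, so no valid third-order procedure can discard it.

Pairwise DARA comparisons cannot discard it either. An investor with sufficiently small constant risk aversion ranks $x_2$ first, $x_0$ second, and $x_1$ last. Sufficiently large constant risk aversion reverses this ranking. In particular, $x_1$ and $x_2$ are optimal for both classes.

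Now let $m$ be positive, nonincreasing, and log-convex, and put $A_j=\int_{j-1}^jm\,dx$. Log-convexity and the Cauchy–Schwarz inequality give $A_2\le\sqrt{A_1A_3}\le(A_1+4A_3)/4$. The gain in expected utility from replacing $x_0$ by the equal mixture of $x_1$ and $x_2$ is

$$\frac{A_1-3A_2+4A_3}{20}\ \ge\ \frac{A_1+4A_3}{80}.$$

Also,

$$c_0(m)\le\frac{3A_1+5A_2+15A_3}{20}\le\frac{A_1+4A_3}4.$$

The gain is thus at least $c_0(m)/20$. For $\theta=1$, the weights $\lambda_1=\lambda_2=10/19$ are consequently feasible for (PI.1). By Theorem 1, $Z^*\ge20/19$, and (PI.2) discards $x_0$ for every $\varepsilon\le1/19$. The resulting set sizes are:

| | Third order | DARA |
|---|---|---|
| Choice set | 3 | 3 |
| Admissible set (pairwise comparisons) | 3 | 3 |
| Optimal set | 3 | 2 |

## III. Limits of Exact Procedures

Third-order dominance on a fixed finite support is a condition on finitely many quadratics, so it has an exact algebraic formulation. DARA dominance does not, even for a pair of alternatives.

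Recall that a set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. By the Tarski–Seidenberg theorem, any set defined from semialgebraic sets by quantification over finitely many real variables is again semialgebraic.

**THEOREM 2.** *Let $F$ be uniform on $\{0,1,\dots,5\}$. The probability vectors on these outcomes that dominate $F$ for $U_D$ do not form a semialgebraic set. In particular, this set is not described by the feasibility of any finite linear, quadratic, or semidefinite program whose coefficients are polynomials in the probabilities.*

*Proof:* Let $\mathcal A$ be the closure of the convex cone of vectors $(A_1,\dots,A_5)$, where $A_j=\int_{j-1}^jm\,dx$ and $m$ is positive, nonincreasing, and log-convex on $[0,5]$. A distribution $G$ dominates $F$ exactly when $(F(j-1)-G(j-1))_{j=1}^5$ lies in the dual cone of $\mathcal A$.

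As $G$ ranges over all distributions on these outcomes, the differences cover a neighborhood of zero. If the set in the theorem were semialgebraic, the dual cone would be too, and so would its dual $\mathcal A$. The function

$$\varphi(w)=\inf\big\{A_3\ \big|\ \big(we(e-1),\,w(e-1),\,A_3,\,1,\,1\big)\in\mathcal A\big\},\qquad1<w<e,$$

would then be semialgebraic. We show that $\varphi(w)=w-\ln w$, which is not algebraic on any interval.

Put $f(x)=we^{2-x}$. The marginal utility $\max(f,1)$ has the four prescribed integrals and has $A_3=w-\ln w$.

Conversely, take a sequence of marginal utilities whose integrals converge to a vector of the displayed form. By monotonicity, they are uniformly bounded on $[t,5]$ for each $t>0$. By Helly's selection theorem, a subsequence converges pointwise on $(0,5]$ to a function $m$. On $(0,4]$, this limit is log-convex and at least $A_5=1$.

Bounded convergence gives $\int_1^2m\,dx=\int_1^2f\,dx$ and $\int_2^3m\,dx=A_3$. Fatou's lemma gives $\int_0^1m\,dx\le\int_0^1f\,dx$. The convex function $\ln(m/f)$ is therefore nonpositive somewhere in $(0,1)$ and zero somewhere in $(1,2)$. It must then be nonnegative on $[2,3]$. Hence $m\ge\max(f,1)$ on $[2,3]$, and $A_3\ge w-\ln w$. ∎

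## IV. Conclusions

For finitely many alternatives with finitely many outcomes, the superconvex guarantee of BBRS extends from $U_3$ to the DARA class itself. The resulting optimal set can be strictly smaller. One linear program per alternative suffices, and its size grows polylogarithmically in $1/\varepsilon$. Theorem 2 shows that the tolerance cannot be removed by an exact algebraic formulation.

The result has three limitations. Our program grows linearly with the number of outcomes, whereas the BBRS grid depends only on $\varepsilon$ and a ratio of semivariances, so theirs can be smaller at coarse tolerances. An alternative with $Z=1$ exactly may remain in the mixed set for every $\varepsilon$. Finally, the bounds are theoretical: we have not optimized the constants or tested the program on market data.
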